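\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=2cm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{con}[thm]{Condition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hl}{\hat\lambda}
\newcommand{\cconv}{\overline{\rm conv}\,}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{Sharp Reformulations and a Recovery Algorithm for the Generalized Trust Region Subproblem with Several Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jiang and Li proved that the generalized trust region subproblem (GTRS), which has one quadratic constraint, is equivalent to minimizing the supremum of its convex Lagrangians. We determine what becomes of this convex quadratic reformulation (CQR) when there are $m$ constraints, assuming only that some Lagrangian is strictly convex. The Lagrangians whose Hessians have at most $m-1$ negative eigenvalues give an exact reformulation, and every family that is exact for all linear and constant terms contains them in its closed convex hull. This yields, for every tuple of Hessians, the exact worst-case ratio $\kappa$ of the CQR, and hence of the Shor relaxation. The theorem of Jiang and Li is the case $m=1$, where $\kappa=1$. For each rational $\kappa>1$, achieving a better ratio is NP-hard, even for the GTRS with additional linear constraints. We also give a deterministic descent algorithm that turns a solution of the CQR into a point attaining the ratio $\kappa$, up to a prescribed tolerance in value and feasibility.
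\end{abstract}

\section{Introduction}
The subject of this paper is the quadratic program
\begin{eqnarray*}
{\rm(P)}&\min&f_0(x):=\tfrac12x^\top Q_0x+b_0^\top x+c_0\\
&{\rm s.t.}&f_i(x):=\tfrac12x^\top Q_ix+b_i^\top x+c_i\le0,\quad i=1,\ldots,m,
\end{eqnarray*}
where the $Q_i$ are symmetric, possibly indefinite, $n\times n$ matrices. For $m=1$ it is the generalized trust region subproblem (GTRS) \cite{more}. We write $h_\lambda=f_0+\sum_i\lambda_if_i$ for the Lagrangian, $Q(\lambda)$ for its Hessian, and $\Lambda_j$ for the set of multipliers $\lambda\ge0$ at which $Q(\lambda)$ has at most $j$ negative eigenvalues. In this introduction we assume that $\hat Q:=Q(\hl)\succ0$ for some $\hl\ge0$.

Extending an idea of Flippo and Jansen \cite{fj}, Jiang and Li \cite[Theorem 2.9]{jl} proved that for $m=1$ problem (P) is equivalent to the convex quadratic reformulation
$${\rm(CQR)}\qquad\min_x\ \sup_{\lambda\in\Lambda_0}h_\lambda(x).$$
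When $\Lambda_0$ is a bounded interval, the supremum is a maximum of two convex quadratics. They asked whether their approach extends to additional linear constraints and to maxima of more functions. Wang and K{\i}l{\i}n\c{c}-Karzan \cite{wkgtrs} later showed that the CQR describes the convex hull of the epigraph of the GTRS, and faster algorithms were built on it in \cite{wkgtrs,wlk}.

For $m\ge2$ the CQR is in general only a relaxation, with the same value as the Shor semidefinite relaxation \cite{fk}, \cite[Corollary 1]{wkhull}. Sufficient conditions for exactness are known for two constraints over the complex field \cite{be}, for a ball with linear constraints \cite{jeli}, for diagonal problems \cite{by} and for polyhedral $\Lambda_0$ \cite{wktight}. Beck \cite{beck} proved exactness when $Q_i=I_k\otimes A_i$ with $k\ge m$. Wang and K{\i}l{\i}n\c{c}-Karzan \cite{wkhull} strengthened this to a convex hull result. They also gave a criterion for convex hull exactness of an individual instance, which is necessary and sufficient when a certain cone is facially exposed. These results do not measure the gap when exactness fails. Approximation bounds such as those of \cite{nrt,tseng} do, but they need convex constraints and deteriorate as $m$ grows.

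Our main contribution is a sharp form of the theorem of Jiang and Li for every $m$ and all Hessians. We first show that (P) has the same optimal value as the generally nonconvex problem
$${\rm(R)}\qquad\min_x\ \sup_{\lambda\in\Lambda_{m-1}}h_\lambda(x),$$
and that $\cconv\Lambda_{m-1}$ is the \emph{smallest} closed convex set of multipliers with this property for all linear and constant terms (Theorem \ref{main}). With $\ell=\min_xh_{\hl}(x)$, we then prove
\begin{equation}\label{intro}
v({\rm CQR})-\ell\ \le\ v({\rm P})-\ell\ \le\ \kappa\,\big(v({\rm CQR})-\ell\big),
\end{equation}
where $\kappa\ge1$ is the least factor by which $\Lambda_0$ must be dilated about $\hl$ to cover $\Lambda_{m-1}$. This constant is best possible \emph{for each fixed tuple of Hessians} (Theorem \ref{ratio}). On the class of instances with a given rational $\kappa>1$, no polynomial-time algorithm achieves a smaller ratio unless P${}={}$NP (Theorem \ref{hard}). A descent algorithm attains the ratio up to any tolerance (Theorem \ref{rate}). The settings of \cite{jl,be,beck} have $\kappa=1$. Section \ref{examples} gives families in which $\kappa\to1$ although $m$ grows with $n$.

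Counting negative eigenvalues of Lagrangians is an old idea, and we do not claim the threshold $m-1$ as new. It appears for two and three quadratic forms in \cite{yuan,cy}, and such counts underlie the topological study of quadratic inequalities \cite{al,bd}. The closest work we know is on second-order conditions for abnormal problems \cite{aru,akp}, where a maximum is taken over multipliers of bounded index. Applied to quadratic forms, those conditions are a homogeneous counterpart of the identity $v({\rm P})=v({\rm R})$, and we expect that the identity for finitely many inequalities can also be derived from them. Our proof is direct, covers general convex sets of multipliers, and leads to an algorithm. To our knowledge the minimality statement, the exact ratio, the matching hardness result and the algorithm are new. The proofs use Nesterov's smoothing \cite{nes} and steps of negative curvature in a subspace that removes first-order terms, a device used for other purposes in \cite{subag,pv}.

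Section 2 derives the reformulation and the ratio and proves their optimality. Section 3 presents the recovery algorithm. Section 4 evaluates $\kappa$ for three classes of problems, and Section 5 concludes.

\textbf{Notations} The optimal value of a problem is $v(\cdot)$; it equals $+\infty$ for an infeasible problem, and $\sup\emptyset=-\infty$. Norms are Euclidean or spectral, $\Pi_D$ is the projection onto $D$, and $z_+$ is the componentwise positive part of $z$. We put $f=(f_1,\ldots,f_m)^\top$ and $q(d)=(\frac12d^\top Q_id)_{i=1}^m$. The $m\times n$ Jacobian of $f$ is $J(x)$.

\section{Quadratic reformulations}
We work in a slightly more general setting. Let $m\ge1$ and let $D\subseteq\R^m$ be closed and convex with nonempty interior. Write
$$h_\lambda(x)=f_0(x)+\lambda^\top f(x)=\tfrac12x^\top Q(\lambda)x+b(\lambda)^\top x+c(\lambda).$$
Choosing the linear and constant terms amounts to choosing the affine maps $b(\cdot)$ and $c(\cdot)$ freely. For $E\subseteq D$, put
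$$H_E(x)=\sup_{\lambda\in E}h_\lambda(x),\qquad v(E)=\inf_xH_E(x).$$
Since $h_\lambda(x)$ is affine in $\lambda$, replacing $E$ by $\cconv E$ does not change $H_E$.

From now on (P) is the problem of minimizing $H_D$. The choice $D=\R^m_+$ gives the problem of Section 1, and replacing a factor $\R_+$ by $\R$ gives an equality constraint. A simplex $D$ gives the minimization of a maximum of $m+1$ arbitrary quadratics. Define the closed sets
$$\Lambda_j=\{\lambda\in D:\ Q(\lambda)\text{ has at most $j$ negative eigenvalues}\},$$
with eigenvalues counted by multiplicity. Thus $v({\rm P})=v(D)$, $v({\rm R})=v(\Lambda_{m-1})$ and $v({\rm CQR})=v(\Lambda_0)$. We use one of the following conditions, and no constraint qualification.

\begin{con}\label{def}
There is $\hl\in D$ with $\hat Q:=Q(\hl)\succ0$.
\end{con}
\begin{con}\label{cpt}
The set $D$ is compact.
\end{con}

If only Condition \ref{cpt} holds, $\hl$ denotes an arbitrary point of $D$. Under Condition \ref{def}, let $\ell=\min_xh_{\hl}(x)$ and let $\sigma_1(\lambda)\le\cdots\le\sigma_n(\lambda)$ be the eigenvalues of $\hat Q^{-1/2}Q(\lambda)\hat Q^{-1/2}$. They have the same signs as those of $Q(\lambda)$, and
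\begin{equation}\label{ray}
\sigma_j\big(\hl+\tau(\lambda-\hl)\big)=1+\tau(\sigma_j(\lambda)-1)\qquad\text{for }\tau\ge0.
\end{equation}

We need two lemmas. The first concerns a smoothed version of (P) with one extra variable $s$. Fix $t\in\R$, $\eta>0$ and a point $\bar x$ with $w:=-f(\bar x)\ne0$. Put $a_0=t-f_0(\bar x)$ and
\begin{equation}\label{psi}
\begin{aligned}
a(\lambda)&=t-h_\lambda(\bar x)=a_0+\lambda^\top w,\\
\Psi(x,s)&=\max_{\lambda\in D}\Big\{h_\lambda(x)+s\,a(\lambda)-\tfrac\eta2\norm{\lambda-\hl}^2\Big\},\\
V(x)&=\{d\in\R^n:\ J(x)d\in\R w\}.
\end{aligned}
\end{equation}
The maximizer in (\ref{psi}) is $\lambda(x,s)=\Pi_D\big(\hl+(f(x)+sw)/\eta\big)$. We have $\Psi(\bar x,1)=t$, while $\Psi(\cdot,0)$ approximates $H_D$. Our plan is to move from $(\bar x,1)$ to a point with $s=0$ while hardly increasing $\Psi$. The subspace $V(x)$ has codimension at most $m-1$, so it contains a nonzero vector of every $m$-dimensional subspace. This is the source of the threshold $m-1$.

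\begin{lem}\label{step}
The function $\Psi$ is continuously differentiable. With $\lambda=\lambda(x,s)$ we have $\partial_s\Psi(x,s)=a(\lambda)$. If $J(x)d=\alpha w$ and $\beta=\nabla f_0(x)^\top d-\alpha a_0$, then for all $\theta,\zeta\in\R$,
$$\Psi(x+\theta d,\ s-\alpha\theta-\zeta\theta^2)\le\Psi(x,s)+\beta\theta+\Big(\tfrac12d^\top Q(\lambda)d-\zeta a(\lambda)\Big)\theta^2+\frac{\norm{q(d)-\zeta w}^2}{2\eta}\,\theta^4 .$$
\end{lem}
\begin{proof}
Let $\phi(z)=\max_{\mu\in D}\{\mu^\top z-\frac\eta2\norm{\mu-\hl}^2\}$. Its gradient $\Pi_D(\hl+z/\eta)$ is $1/\eta$-Lipschitz, so
$$\phi(z+y)\le\phi(z)+\nabla\phi(z)^\top y+\norm y^2/(2\eta).$$
We have $\Psi(x,s)=f_0(x)+sa_0+\phi(f(x)+sw)$, which gives the first two claims. In the stated move, $f_0(x)+sa_0$ changes by $\beta\theta+(\frac12d^\top Q_0d-\zeta a_0)\theta^2$, and $f(x)+sw$ changes by $y=(q(d)-\zeta w)\theta^2$. The inequality follows.
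\end{proof}

The second lemma supplies the worst-case instances.

\begin{lem}\label{bad}
Assume Condition \ref{def}, and fix the Hessians and the constant terms. For every $\mu\in\Lambda_{m-1}$ and $\epsilon>0$ there are linear terms with $b(\hl)=0$ and $v(D)\ge c(\mu)-\epsilon$.
\end{lem}
\begin{proof}
Let $N$ be spanned by the eigenvectors of $Q(\mu)$ with negative eigenvalues. Then $\dim N\le m-1$ and $Q(\mu)$ is positive semidefinite on $N^\perp$. Some interior point of $D$ near $\hl$ has a positive definite Hessian. Moving $\mu$ slightly towards it gives $\mu'\in{\rm int}\,D$ such that $Q(\mu')$ is positive semidefinite on $N^\perp$ and $c(\mu')>c(\mu)-\epsilon$. Because $\dim N\le m-1$, there is an $n\times m$ matrix $B$ with range $N$ and $B(\mu'-\hl)=0$. For $k=1,2,\ldots$ consider the instance with
$$b(\lambda)=kB(\lambda-\hl)=kB(\lambda-\mu').$$
Suppose that, for every $k$, the $k$th instance has a point $x_k$ with $H_D(x_k)\le c(\mu)-\epsilon$. The function $h_{\hl}$ is coercive and does not depend on $k$, so $\{x_k\}$ is bounded. The set $D$ contains a ball of some radius $r>0$ about $\mu'$. Maximizing over this ball gives $H_D(x_k)\ge kr\norm{B^\top x_k}-C$, with $C$ independent of $k$. Hence $B^\top x_k\to0$, and a subsequence of $\{x_k\}$ converges to some $y\in N^\perp$. Along it,
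$$H_D(x_k)\ge h_{\mu'}(x_k)\to\tfrac12y^\top Q(\mu')y+c(\mu')>c(\mu)-\epsilon,$$
a contradiction.
\end{proof}

\subsection{The smallest exact reformulation}

\begin{thm}\label{main}
\begin{enumerate}
\item Under Condition \ref{def} or Condition \ref{cpt}, we have $v({\rm P})=v({\rm R})$, and $H_D$ and $H_{\Lambda_{m-1}}$ have the same closed convex envelope.
\item Assume Condition \ref{def} and fix the Hessians. A set $E\subseteq D$ satisfies $v(E)=v({\rm P})$ for all linear and constant terms if and only if $\Lambda_{m-1}\subseteq\cconv E$.
\end{enumerate}
\end{thm}
\begin{proof}
For the equality of values it suffices to prove $v(D)\le v(\Lambda_{m-1})$.

Suppose first that $D$ is compact. If $f\equiv0$, then either $\Lambda_{m-1}=D$, or $\Lambda_{m-1}=\emptyset$ and $f_0$ is unbounded below; the claim holds in both cases. Otherwise $\{x:f(x)\ne0\}$ is dense, and $H_{\Lambda_{m-1}}$ is continuous or identically $-\infty$. So it is enough to show that $v(D)\le t$ whenever $f(\bar x)\ne0$ and $t>H_{\Lambda_{m-1}}(\bar x)$. Fix such $\bar x$ and $t$, and use the notation (\ref{psi}).

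The compact set $D_-=\{\lambda\in D:a(\lambda)\le0\}$ does not meet $\Lambda_{m-1}$. Hence there is $\omega>0$ such that $Q(\lambda)$ has at least $m$ eigenvalues not exceeding $-2\omega$ for every $\lambda\in D_-$. For $\delta>0$, put
$$A=1+\max_{\lambda\in D}|a(\lambda)|,\qquad\xi=\omega/A,\qquad u(x,s)=1+s+\tfrac\xi2\norm x^2,\qquad\chi(u)=\delta u\log u .$$
On $\R^n\times\R_+$ we have $\Psi(x,s)\ge h_{\hl}(x)+sa(\hl)\ge-C_0u(x,s)$ for a constant $C_0$. Since $\chi$ is superlinear, $\Phi=\Psi+\chi\circ u$ has a minimizer $(x,s)$ on this set. We claim that $s=0$ if $\delta$ is small.

Suppose $s>0$, and let $\lambda=\lambda(x,s)$ and $u=u(x,s)$. Stationarity in $s$ gives $a(\lambda)+\chi'(u)=0$. As $\chi'(u)=\delta(1+\log u)>0$, we obtain $\lambda\in D_-$ and $\chi'(u)\le A$. There is therefore a unit vector $d\in V(x)$ with $d^\top Q(\lambda)d\le-2\omega$. Write $J(x)d=\alpha w$. Since $|\alpha|\le\norm{J(x)}/\norm w$ and $J$ is affine, we have $(\xi x^\top d-\alpha)^2\le C_1u$, where $C_1$ does not depend on $x,s,d,\delta,\eta$. Lemma \ref{step} with $\zeta=0$ and a Taylor expansion of $\chi\circ u$ give
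\begin{align*}
&\Phi(x+\theta d,s-\alpha\theta)+\Phi(x-\theta d,s+\alpha\theta)-2\Phi(x,s)\\
&\qquad\le\Big(d^\top Q(\lambda)d+\xi\chi'(u)+\frac\delta u(\xi x^\top d-\alpha)^2\Big)\theta^2+o(\theta^2)
\ \le\ (-\omega+C_1\delta)\theta^2+o(\theta^2).
\end{align*}
If $C_1\delta<\omega$, this contradicts minimality, and the claim is proved. For such $\delta$, since $\chi\ge0$ on $[1,\infty)$,
$$v(D)-\tfrac\eta2({\rm diam}\,D)^2\le\Psi(x,0)\le\Phi(x,0)\le\Phi(\bar x,1)=t+\chi(u(\bar x,1)).$$
Letting $\delta,\eta\to0$ gives $v(D)\le t$.

Now assume Condition \ref{def} with $D$ arbitrary. We have $v:=v(\Lambda_{m-1})\ge\ell$, and we may suppose $v<\infty$. Let $D_k=\{\lambda\in D:\norm{\lambda-\hl}\le k\}$. The compact case gives $v(D_k)=v(\Lambda_{m-1}\cap D_k)\le v$. Each $H_{D_k}$ is continuous and dominates the coercive function $h_{\hl}$. So the sets $\{x:H_{D_k}(x)\le v\}$ are nonempty, compact and nested. A point of their intersection satisfies $H_D(x)\le v$.

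Adding a linear function to $f_0$ does not change $\Lambda_{m-1}$. The equality of values therefore shows that $H_D$ and $H_{\Lambda_{m-1}}$ have the same Fenchel conjugate, and hence the same closed convex envelope. This proves item 1.

For item 2, the inclusion $\Lambda_{m-1}\subseteq\cconv E$ gives $H_{\Lambda_{m-1}}\le H_E\le H_D$, so $v(E)=v(D)$ by item 1. Conversely, let $\mu\in\Lambda_{m-1}\setminus\cconv E$. By separation there is an affine function $c$ with $c\le0$ on $E$ and $c(\mu)=1$. With these constant terms, Lemma \ref{bad} gives an instance with $v(D)\ge1/2$, whereas $v(E)\le H_E(0)\le0$.
\end{proof}

\begin{rem}
Let $m=1$ and $D=\R_+$. If $\Lambda_0=[\lambda_1,\lambda_2]$, then {\rm(R)} minimizes $\max\{h_{\lambda_1},h_{\lambda_2}\}$. If $\Lambda_0=[\lambda_3,\infty)$, it minimizes $h_{\lambda_3}$ subject to $f_1\le0$. These are the two reformulations of \cite[Theorem 2.9]{jl}, whose standing assumptions imply Condition \ref{def}.
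\end{rem}

\begin{rem}
Let $D=\R^m_+$ and $E=[0,M]^m$. Item 2 says that the penalty function $f_0+M\sum_i(f_i)_+$ has infimum $v({\rm P})$ for all linear and constant terms exactly when $\Lambda_{m-1}\subseteq[0,M]^m$.
\end{rem}

\subsection{The worst-case ratio of the convex quadratic reformulation}
Assume Condition \ref{def}. For a closed convex set $E$ with $\hl\in E\subseteq D$, define
$$\kappa(E)=\inf\big\{\gamma\ge1:\ \hl+(\lambda-\hl)/\gamma\in E\ \text{ for all }\lambda\in\Lambda_{m-1}\big\}\in[1,\infty].$$
The case of main interest is $E=\Lambda_0$, where (\ref{ray}) gives
\begin{equation}\label{kappa}
\kappa:=\kappa(\Lambda_0)=1+\sup_{\lambda\in\Lambda_{m-1}}\big(-\sigma_1(\lambda)\big)_+ .
\end{equation}
A polytope $E\subseteq\Lambda_0$ corresponds to a maximum of finitely many convex quadratics, as in \cite{jl}.

\begin{thm}\label{ratio}
Assume Condition \ref{def}, fix the Hessians, and let $E$ be closed and convex with $\hl\in E\subseteq D$.
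\begin{enumerate}
\item If $\kappa(E)<\infty$, then for all linear and constant terms
$$v(E)-\ell\le v({\rm P})-\ell\le\kappa(E)\,\big(v(E)-\ell\big).$$
\item If $1\le\gamma<\kappa(E)$, there are linear and constant terms with $\ell=0$, $v(E)\le1$ and $v({\rm P})>\gamma$.
\end{enumerate}
In particular, the best constant in {\rm(\ref{intro})} is given by {\rm(\ref{kappa})}.
\end{thm}
\begin{proof}
For item 1, let $\lambda\in\Lambda_{m-1}$. Since $E$ is closed, it contains $\lambda'=\hl+(\lambda-\hl)/\kappa(E)$. We have $h_\lambda=\kappa(E)h_{\lambda'}-(\kappa(E)-1)h_{\hl}$ and $h_{\hl}\ge\ell$. Therefore
\begin{equation}\label{point}
H_{\Lambda_{m-1}}(x)\le\ell+\kappa(E)\,\big(H_E(x)-\ell\big)\qquad\text{for all }x .
\end{equation}
Taking infima and using Theorem \ref{main} gives the upper bound. The lower bound holds because $E\subseteq D$.

For item 2, choose $\mu\in\Lambda_{m-1}$ with $\mu'=\hl+(\mu-\hl)/\gamma\notin E$. Strictly separating $\mu'$ from $E$ and normalizing, we obtain an affine function $c$ with $c(\hl)=0$, $c\le1$ on $E$ and $c(\mu')>1$. Then $c(\mu)=\gamma c(\mu')>\gamma$. Lemma \ref{bad} gives linear terms with $b(\hl)=0$ and $v(D)>\gamma$. For this instance $\ell=0$ and $v(E)\le H_E(0)\le1$.
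\end{proof}

When $\kappa(E)<\infty$, item 1 shows that the instances in item 2 are feasible. The case $\kappa=1$ has a simple description.

\begin{cor}\label{one}
Under Condition \ref{def}, $\kappa=1$ if and only if every singular positive semidefinite $Q(\lambda)$ with $\lambda\in{\rm int}\,D$ has nullity at least $m$.
\end{cor}
\begin{proof}
The equality $\kappa=1$ means $\Lambda_{m-1}=\Lambda_0$. This does not depend on $\hl$, so we may take $\hl\in{\rm int}\,D$. Suppose $\lambda\in{\rm int}\,D$ and $Q(\lambda)\succeq0$ has nullity between $1$ and $m-1$. By (\ref{ray}), the point $\hl+\tau(\lambda-\hl)$ lies in $\Lambda_{m-1}\setminus\Lambda_0$ for $\tau$ slightly above $1$. Conversely, if $\mu\in\Lambda_{m-1}\setminus\Lambda_0$, then $\sigma_1$ vanishes at a point strictly between $\hl$ and $\mu$. This point is interior to $D$, and the nullity there is the multiplicity of $\sigma_1(\mu)$, which is at most $m-1$.
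\end{proof}

The condition is automatic for $m=1$. It also holds for $Q_i=I_k\otimes A_i$ with $k\ge m$, and for complex problems with $m=2$, where all real multiplicities are even.

As a small example with $\kappa>1$, consider
$$\min\{x_1^2+x_2^2:\ 1-3x_1^2-x_2^2+2x_1\le0,\ \ 1-3x_1^2-x_2^2-2x_1\le0\}.$$
Here $\Lambda_0$ and $\Lambda_1$ are the triangles $\lambda_1+\lambda_2\le1/3$ and $\lambda_1+\lambda_2\le1$ in $\R_+^2$. With $\hl=0$ we have $\ell=0$ and $\kappa=3$. The objectives of (R) and (CQR) are
$$\max\{x_1^2+x_2^2,\ 1-2x_1^2+2|x_1|\}\qquad\text{and}\qquad\max\{x_1^2+x_2^2,\ (1+2x_2^2+2|x_1|)/3\}.$$
Their minima are $1$ and $1/3$, and the feasible point $(0,1)^\top$ has value $1$. So the upper bound in (\ref{intro}) is attained.

\subsection{Optimality of the ratio among polynomial-time methods}
The ratio $\kappa$ is also a limit for other efficient methods, already for the GTRS with linear constraints.

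We use the hardness of label cover. An instance is a bipartite graph with edge set $\mathcal E$ and no isolated vertices, a finite set of labels for each vertex, and for each edge $e=(i,j)$ a map $\pi_e$ from the labels of $j$ to those of $i$. A labeling satisfies $e$ if $\pi_e$ sends the label of $j$ to that of $i$. For every fixed $\delta>0$, it is NP-hard to distinguish instances in which some labeling satisfies all edges from those in which no labeling satisfies more than a fraction $\delta$ of them \cite{almss,raz}. Encoding such games as quadratic programs follows Bellare and Rogaway \cite{br}.

\begin{thm}\label{hard}
Let $\kappa_0>1$ be rational and let $1\le\gamma<\kappa_0$. Consider the rational instances of {\rm(P)} with $D=\R_+^m$, $Q_0\succ0$ and $Q_2=\cdots=Q_m=0$ for which $\hl=0$ gives $\ell=0$ and $\kappa=\kappa_0$. Here $m$ is part of the input. Unless ${\rm P}={\rm NP}$, no polynomial-time algorithm returns, for every such instance, a number $\tilde v$ with $\tilde v\le v({\rm P})\le\gamma\tilde v$.
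\end{thm}
\begin{proof}
Choose $\delta>0$ with $\kappa_0-(\kappa_0-1)\delta>\gamma$, and take a label cover instance. Give each vertex $i$ a vector $p_i\ge0$, indexed by its labels, whose entries sum to at most $1$. For each edge $e=(i,j)$ and each label $l$ of $i$, require $p_i(l)=\sum_{l':\pi_e(l')=l}p_j(l')$. These constraints define a polytope $\mathcal P\ni0$. Write them as $m-1$ linear inequalities. They include $p\ge0$, so $p$ has at most $m-1$ coordinates. Consider the positive definite form
$$g(p)=\frac1{2|\mathcal E|}\sum_{(i,j)\in\mathcal E}\big(\norm{p_i}^2+\norm{p_j}^2\big).$$
A labeling that satisfies all edges gives a point of $\mathcal P$ with $g=1$. Given any $p\in\mathcal P$, label the vertices independently according to the $p_i$, assigning the missing probability arbitrarily. The edge $(i,j)$ is satisfied with probability at least $\norm{p_i}^2$. Also $\norm{p_j}^2\le\norm{p_i}^2$, because $p_i$ is obtained by merging nonnegative entries of $p_j$. Hence $g(p)$ is at most the largest fraction of edges that can be satisfied. So $\max_{\mathcal P}g=1$ in the first case of label cover, and $\max_{\mathcal P}g\le\delta$ in the second.

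Now introduce $z\in\R^m$ and consider the problem with $m$ constraints
$$\min\{g(p)+\norm z^2:\ \kappa_0-\kappa_0g(p)-\norm z^2\le0,\ p\in\mathcal P\}.$$
For $\hl=0$ we have $\ell=0$. The numbers $\sigma_j(\lambda)$ are $1-\kappa_0\lambda_1$, with multiplicity between $1$ and $m-1$, and $1-\lambda_1$, with multiplicity $m$. So $\Lambda_0=\{\lambda\ge0:\lambda_1\le1/\kappa_0\}$, $\Lambda_{m-1}=\{\lambda\ge0:\lambda_1\le1\}$ and $\kappa=\kappa_0$. Minimizing over $z$ gives $v({\rm P})=\kappa_0-(\kappa_0-1)\max_{\mathcal P}g$. This is $1$ in the first case and exceeds $\gamma$ in the second. Testing whether $\tilde v\le1$ would distinguish them.
\end{proof}

\section{A descent algorithm for the recovery of solutions}
A minimizer of (R) or (CQR) need not be feasible for (P); the origin in the example above is such a point. In this section we assume Condition \ref{def} and start from $\bar x\in\R^n$ and $t\in\R$ with
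\begin{equation}\label{start}
H_{\Lambda_{m-1}}(\bar x)\le t .
\end{equation}
We seek a point that nearly satisfies $H_D(x)\le t$. If $\bar x$ solves (R), we may take $t=v({\rm P})$. If $\bar x$ solves (CQR) and $\kappa<\infty$, then (\ref{point}) allows $t=\ell+\kappa(v({\rm CQR})-\ell)$.

We may suppose $H_D(\bar x)>t$. Then $a(\lambda)=t-h_\lambda(\bar x)$ is negative somewhere on $D$. It is nonnegative on $\Lambda_0$, which contains a neighbourhood of $\hl$ in $D$. It follows that $w=-f(\bar x)\ne0$ and $\rho:=a(\hl)>0$, so we can use the notation (\ref{psi}). We first show that a suitable direction always exists.

\begin{lem}\label{dir}
Under {\rm(\ref{start})}, for all $x\in\R^n$ and $\lambda\in D$ there is $d\in V(x)$ with $\frac12d^\top\hat Qd\le\rho$ and $\frac12d^\top Q(\lambda)d\le a(\lambda)$.
\end{lem}
\begin{proof}
If $a(\lambda)\ge0$, take $d=0$. Otherwise let $\lambda_\tau=\hl+\tau(\lambda-\hl)$. The function $a(\lambda_\tau)/\rho=1+\tau(a(\lambda)/\rho-1)$ vanishes at some $\tau_0\in(0,1)$ and is negative on $(\tau_0,1]$. For $\tau$ in this interval, (\ref{start}) gives $\lambda_\tau\notin\Lambda_{m-1}$. Hence $n\ge m$ and, by (\ref{ray}), $1+\tau(\sigma_m(\lambda)-1)<0$. Letting $\tau\downarrow\tau_0$ gives $\sigma_m(\lambda)\le a(\lambda)/\rho$. The span of the first $m$ generalized eigenvectors of the pair $(Q(\lambda),\hat Q)$ contains a vector $d\in V(x)$ with $\frac12d^\top\hat Qd=\rho$. It satisfies $\frac12d^\top Q(\lambda)d\le\rho\,\sigma_m(\lambda)\le a(\lambda)$.
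\end{proof}

Let
$$K=\norm w+\rho\Big(\sum_{i=1}^m\norm{\hat Q^{-1/2}Q_i\hat Q^{-1/2}}^2\Big)^{1/2},$$
so that $\norm{q(d)-w}\le K$ whenever $\frac12d^\top\hat Qd\le\rho$. The main work in an iteration of Algorithm \ref{alg} is to approximate a lowest generalized eigenvector of $(Q(\lambda),\hat Q)$ on the subspace $V(x)$. This is needed only when $a(\lambda)<0$.

\begin{algorithm}[!ht]
\caption{Recovery of a solution of (P)}\label{alg}
\begin{algorithmic}[1]
\Require $\bar x$ and $t$ satisfying (\ref{start}), and $\epsilon,\eta>0$
\State Set $x=\bar x$, $s=1$ and $\bar\theta=\sqrt{\eta\epsilon/2}\,/K$
\While{$s>0$}
\State Set $\lambda=\Pi_D\big(\hl+(f(x)+sw)/\eta\big)$
\State Find $d\in V(x)$ with $\frac12d^\top\hat Qd\le\rho$ and $\frac12d^\top Q(\lambda)d\le a(\lambda)+\epsilon/4$\label{find}
\State Define $\alpha$ by $J(x)d=\alpha w$, and set $\beta=\nabla f_0(x)^\top d-\alpha a_0$
\State If $\beta-\epsilon\alpha>0$, change the signs of $d$, $\alpha$ and $\beta$
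\State Set $\theta=\min\{\bar\theta,\theta_+\}$, where $\theta_+$ is the positive root of $\theta^2+\alpha\theta=s$
\State Replace $x$ by $x+\theta d$ and $s$ by $s-\alpha\theta-\theta^2$
\EndWhile
\State \Return $x$
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{rate}
Algorithm \ref{alg} stops after at most $1+4K^2(t-\ell+\epsilon)/(\eta\epsilon^2)$ iterations, and its output satisfies
\begin{equation}\label{out}
h_\lambda(x)\le t+\epsilon+\tfrac\eta2\norm{\lambda-\hl}^2\qquad\text{for all }\lambda\in D .
\end{equation}
In particular, the following hold.
\begin{enumerate}
\item If $D=\R^m_+$, then $f_0(x)\le t+\epsilon+\frac\eta2\norm{\hl}^2$ and $\norm{f(x)_+}^2\le2\eta(t-\ell+\epsilon)$.
\item If $D$ lies in a ball of radius $R$ about $\hl$ and $\eta=2\epsilon/R^2$, then $H_D(x)\le t+2\epsilon$, and the number of iterations is at most $1+2K^2R^2(t-v({\rm P})+2\epsilon)/\epsilon^3$.
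\end{enumerate}
\end{thm}
\begin{proof}
Line \ref{find} can be carried out by Lemma \ref{dir}, and the choice of $\theta$ keeps $s\ge0$. Let $U(x,s)=\Psi(x,s)+\epsilon s$, which initially equals $t+\epsilon$. By Lemma \ref{step} with $\zeta=1$, the change of $U$ in one iteration is at most
$$(\beta-\epsilon\alpha)\theta+\Big(\frac\epsilon4-\epsilon+\frac{K^2\theta^2}{2\eta}\Big)\theta^2\le-\frac\epsilon2\theta^2 .$$
A step with $\theta=\theta_+$ makes $s=0$. So every iteration except the last has $\theta=\bar\theta$ and lowers $U$ by at least $\eta\epsilon^2/(4K^2)$. Since $U\ge h_{\hl}(x)+s\rho\ge\ell$, the iteration bound follows. At termination $\Psi(x,0)\le t+\epsilon$, which is (\ref{out}).

For item 1, apply (\ref{out}) with $\lambda=0$ and with $\lambda=\hl+f(x)_+/\eta$. The second choice gives $h_{\hl}(x)+\norm{f(x)_+}^2/(2\eta)\le t+\epsilon$. In item 2, the bound on $H_D(x)$ is immediate from (\ref{out}). Moreover $a\ge0$ on $\Lambda_{m-1}$, so Theorem \ref{main} gives $U\ge H_{\Lambda_{m-1}}(x)-\epsilon\ge v({\rm P})-\epsilon$ at every iterate. Using this in place of $U\ge\ell$ gives the stated count.
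\end{proof}

If $t=v({\rm P})$ and $\epsilon,\eta\to0$, then by (\ref{out}) the outputs stay bounded and each of their accumulation points solves (P).

\begin{rem}
The algorithm can be used without knowing $\kappa$. For any trial value $t\ge H_{\Lambda_0}(\bar x)$, the proof of the first iteration bound and of {\rm(\ref{out})} is valid as long as line \ref{find} can be carried out. If no such direction exists, Lemma \ref{dir} certifies that $t<H_{\Lambda_{m-1}}(\bar x)$. A suitable $t$ can thus be found by doubling and bisection.
\end{rem}

\section{Examples}\label{examples}
We evaluate or bound $\kappa$ for three classes of Hessians. In each case the linear and constant terms are arbitrary.

\paragraph{The GTRS with linear constraints.}
Let $D=\R_+^m$, let $f_2,\ldots,f_m$ be affine, and let $\hl=(\mu,0,\ldots,0)^\top$ with $\mu>0$ and $\hat Q\succ0$. Let $\nu_1\le\cdots\le\nu_n$ be the eigenvalues of $\hat Q^{-1/2}Q_1\hat Q^{-1/2}$, and suppose for simplicity that at least $m$ are negative and at least $m$ are positive. Up to order, the numbers $\sigma_i(\lambda)$ are $1+(\lambda_1-\mu)\nu_i$. So for $j\le m-1$,
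$$\Lambda_j=[\mu_j^-,\mu_j^+]\times\R_+^{m-1},\qquad\mu_j^-=\max\{0,\mu-1/\nu_{n-j}\},\qquad\mu_j^+=\mu-1/\nu_{j+1}.$$
By Theorem \ref{main}, the problem
$$\min_x\big\{\max\{f_0(x)+\mu_j^-f_1(x),\ f_0(x)+\mu_j^+f_1(x)\}:\ f_2(x)\le0,\ldots,f_m(x)\le0\big\}$$
has value $v({\rm P})$ for $j=m-1$. For $j=0$ it is the convex reformulation of Jiang and Li with the linear constraints appended, and its worst-case ratio is exactly
$$\kappa=\max\left\{\frac{\nu_1}{\nu_m},\ \frac{\mu-\mu_{m-1}^-}{\mu-\mu_0^-}\right\}.$$
Together with Theorem \ref{hard}, this describes how far their reformulation extends to linear constraints.

\paragraph{Circulant Hessians.}
Let $D$ be compact, $m\le n$ and $\hat Q\succeq\xi I$ with $\xi>0$. Suppose that for $\lambda\in D$ the eigenvalues of $Q(\lambda)$ are $g_\lambda(2\pi j/n)$, $j=1,\ldots,n$, where $g_\lambda$ is $2\pi$-periodic and $|g_\lambda''|\le M$. Symmetric circulant matrices with a fixed stencil satisfy this with $M$ independent of $n$. There are $m$ grid points within distance $\pi m/n$ of a minimizer of $g_\lambda$. So the $m$th smallest eigenvalue is at most $\min g_\lambda+\frac M2(\pi m/n)^2$. For $\lambda\in\Lambda_{m-1}$ that eigenvalue is nonnegative, whence $Q(\lambda)\succeq-\frac M2(\pi m/n)^2I$. By (\ref{kappa}),
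$$\kappa\le1+\frac{\pi^2M}{2\xi}\Big(\frac mn\Big)^2 .$$

\paragraph{Random Hessians.}
Let $D=\R_+^m$, $Q_0=I$ and $\hl=0$, so that (P) asks for a nearest feasible point. For a unit vector $y\in\R^m$, let $\nu_1(y)\le\cdots\le\nu_n(y)$ be the eigenvalues of $W(y)=\sum_{i=1}^my_iQ_i$. If $\nu_m(y)<0$ for all such $y\ge0$, then (\ref{kappa}) becomes
$$\kappa=\max_{y\ge0,\ \norm y=1}\ \frac{\nu_1(y)}{\nu_m(y)} .$$
Let $Q_1,\ldots,Q_m$ be independent matrices from the Gaussian orthogonal ensemble with off-diagonal variance $1/n$, and let $m=o(n)$. We claim that $\kappa\to1$ in probability.

For fixed $y$, the matrix $W(y)$ has the same law as $Q_1$. By the semicircle law and the convergence of the extreme eigenvalues \cite{agz}, the medians of $\nu_1(y)$, $\nu_m(y)$ and $-\nu_n(y)$ tend to $-2$. By Gaussian concentration, each deviates from its median by more than $\delta$ with probability at most $2e^{-n\delta^2/4}$. For fixed $\delta\in(0,1/2)$, the unit sphere has a $\delta$-net of at most $(3/\delta)^m=e^{o(n)}$ points. So, with probability tending to one, all three quantities are within $2\delta$ of $-2$ on the whole net. Then $\norm{W(y)}\le(2+2\delta)/(1-\delta)\le6$ for all unit $y$, and Weyl's inequality puts $\nu_1(y)$ and $\nu_m(y)$ within $8\delta$ of $-2$ uniformly. This proves the claim.

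Thus the CQR is asymptotically exact for $m=o(n)$, even if the linear and constant terms are chosen after the Hessians are seen. A related semi-random model with a fixed number of constraints is studied in \cite{wkgeo}.

\section{Concluding remarks}
The reformulation of Jiang and Li is convex because, with one constraint, the multipliers with at most $m-1$ negative eigenvalues are precisely the convex ones. For general $m$, the set $\cconv\Lambda_{m-1}$ is the smallest closed convex set that gives an exact reformulation for all linear and constant terms. The dilation needed for $\Lambda_0$ to cover it is the exact worst-case ratio of the CQR. This ratio can be attained algorithmically up to any tolerance, and it is NP-hard to improve.

Several questions remain. We have not studied the complexity of computing $\kappa$. The iteration bounds of Theorem \ref{rate} are polynomial in the inverse tolerances, and for $m=1$ they are weaker than those of the specialized methods in \cite{wkgtrs,wlk}. We do not know whether a linear rate is possible when $\kappa>1$, and we have not tested Algorithm \ref{alg} numerically.

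\end{document}
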